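# The Asymptotically Exact Layout Area of the Cube-Connected Cycles and Related Networks using Multicommodity Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the leading constant of the minimal VLSI layout area of four classical binary networks. The model is Thompson's grid model, and the area is that of the enclosing axis-parallel rectangle. With $N$ vertices, the minimal area is $(c+o(1))N^2/\log_2^2N$, where

- $c=1/e$ for the cube-connected cycles,
- $c=4/e$ for the wrapped butterfly,
- $c=4/e^2$ for the shuffle-exchange network,
- $c=16/e^2$ for the de Bruijn network.

No estimate of the bisection width can give these lower bounds. We obtain them from multicommodity flows whose source strengths are a fixed point of a map defined by the cut under examination. Explicit layouts attain the same constants.

## 1 Introduction

Circuit layout is one of the oldest reasons for proving lower bounds on graph partitions. Thompson [15] showed that the area of a network grows at least quadratically with its bisection width. For the shuffle-exchange network and the cube-connected cycles this gives area $\Omega(N^2/\log^2N)$. Layouts of this order were found by D. Kleitman, F. T. Leighton, M. Lepley, and G. L. Miller [8] and by F. P. Preparata and J. Vuillemin [10], respectively. To our knowledge the leading constants have remained open.

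In this paper we determine them, together with those of the binary de Bruijn network and the wrapped butterfly. Table 1 shows the results. The width and the height can be minimized simultaneously, and both are asymptotic to the cutwidth of the network.

| Network | Classical lower bound | Exact constant |
|---|---|---|
| Cube-connected cycles | $1/4$ | $1/e\approx0.368$ |
| Wrapped butterfly | $1$ | $4/e\approx1.472$ |
| Shuffle-exchange | $1/4$ | $4/e^2\approx0.541$ |
| de Bruijn | $1$ | $16/e^2\approx2.165$ |

Table 1: Minimal area of the enclosing axis-parallel rectangle, in units of $N^2/\log_2^2N$

The classical bounds come from embedding a clique [9]. N. Sensen [13] strengthened this method by allowing sources of different strengths, and applied it to butterfly, shuffle-exchange and de Bruijn networks. We start from his idea. However, even the exact bisection width is too small for our purpose. It is $2^n$ for the wrapped butterfly of dimension $n$ [3], whereas the side of an optimal layout turns out to be about $1.213\cdot2^n$.

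We therefore follow a cut while it sweeps across the layout, and select a cut and the source strengths together. A source is strong only if little of the flow addressed to it is cut. This forces the flow to thin out along its way, so that late cuts are expensive. The main difficulty is that a butterfly has very cheap cuts along single dimensions. We show that a sweep profits from one such dimension and gains nothing from further ones.

For the cube-connected cycles, G. Chen and F. C. M. Lau [4] more than halved the area of the original layout. The best constant known to us is $4/9$, due to C.-H. Yeh, E. A. Varvarigos, and B. Parhami [16]. A. Avior et al. [1] determined the leading constant for the butterfly without wraparound. Cutwidths of such networks are estimated in [2, 11], and [11] also treats the relation between cutwidth and area. R. Feldmann et al. [5] bisect the de Bruijn network with about $2\ln2\cdot2^n/n$ edges for infinitely many $n$, by testing for a required substring.

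Our layouts combine the substrings of [5], the selection of a smallest substring as in [12], and the routing by rows and columns used in [16]. The simpler of our two flow bounds is a relative of the Lovász local lemma for intervals, compare [14]. We also use the standard compression technique [7].

Section two contains the definitions. Section three develops the flow bounds, and section four constructs the layouts. Section five applies the bounds to the networks. The longest proof is given in the appendix.

## 2 Definitions

### 2.1 Layouts and Cuts

**Definition 1**
*A* layout *of a graph of degree at most four maps the vertices to distinct points of a rectangular grid and the edges to edge-disjoint grid paths. No path runs through a vertex. Two paths may share an inner point only by crossing straight. If the grid has $H$ rows and $W$ columns, the* area *is $HW$.*

For a vertex set $A$, let $CutSize(A)$ be the number of edges with exactly one end in $A$. The *width* of an ordering of the vertices is the largest $CutSize$ of an initial segment. The *cutwidth* $cw(G)$ is the smallest width of an ordering.

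**Lemma 1** (see [15, 11])
*Every layout of $G$ has $H,W\ge cw(G)-1$.*

Proof:
Order the vertices by columns, and inside a column by rows. Each initial segment is separated from the other vertices by at most $H+1$ grid edges. The argument for $W$ is symmetric. ■

### 2.2 The Networks

Let $\Omega=\{0,1\}^n$. Loops are ignored, and asymptotic statements refer to $n\to\infty$.

**Definition 2**
*The de Bruijn network $DB_n$ and the shuffle-exchange network $SE_n$ have vertex set $\Omega$.*

- *In $DB_n$, the vertex $x_1\dots x_n$ is joined to $x_2\dots x_nb$ for $b=0,1$.*
- *In $SE_n$, a shuffle edge joins it to $x_2\dots x_nx_1$. An exchange edge joins two strings which differ only in the last bit.*

*The wrapped butterfly $WB_n$ and the cube-connected cycles $CCC_n$ have vertex set $\mathbb Z_n\times\Omega$. The first coordinate is the* level. *For $j=1,\dots,n$ they have the following edges.*

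- *Step $j$ of $WB_n$ has an arc from $(j-1,x)$ to $(j,x')$ whenever $x$ and $x'$ agree outside position $j$.*
- *In $CCC_n$, a cycle edge joins $(j-1,x)$ and $(j,x)$. A cube edge joins $(j,x)$ and $(j,x')$ if the strings differ exactly in position $j$.*

Cuts and layouts disregard the directions of arcs. Each arc of $WB_n$ can be routed in $CCC_n$ along a cycle edge and at most one cube edge. Each edge of $DB_n$ can be routed in $SE_n$ along a shuffle edge and at most one exchange edge. Both routings have congestion two, so

$$cw(WB_n)\le2\,cw(CCC_n),\qquad cw(DB_n)\le2\,cw(SE_n).\tag{1}$$

## 3 Multicommodity Bounds

### 3.1 General Idea

In this section $A$ is a vertex set of $WB_n$. The symbol $\mathbf E$ always denotes an average over uniformly distributed strings, and $a^+=\max(a,0)$.

Let $f(x)=1$ if $(0,x)\in A$, let $f(x)=0$ otherwise, and put $\mu(A)=\mathbf Ef$. Let $r(A)$ be the number of arcs leaving $A$, divided by $2^{n+1}$. Equally many arcs enter and leave $A$, so

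$$CutSize(A)=2^{n+2}r(A).$$

A function on $\Omega$ is *monotone* if it is non-increasing in every bit. The set $A$ is monotone if its indicator is monotone on every level.

The commodity from $(0,x)$ to $(0,y)$ uses the path $P_{xy}$ whose $j$-th vertex is $(j,\,y_1\dots y_jx_{j+1}\dots x_n)$. Put $D(x,y)=1$ if this path contains a vertex outside $A$, and $D(x,y)=0$ otherwise. Every arc lies on a fraction $2^{-n-1}$ of the paths. The uniform flow therefore gives

$$r(A)\ge\mu(A)(1-\mu(A))+\mathbf E[f(x)f(y)D(x,y)].\tag{2}$$

Now we let the source strengths depend on $A$.

**Definition 3**
*Let $K\in\{1,2\}$ and $1/e\le q<1$. For $w:\Omega\to[0,1]$ put*

$$(\Phi_Aw)(y)=f(y)\Big(1-\frac Kq\,\mathbf E_x[w(x)D(x,y)]\Big)^+ .$$

*The source strengths $w$ are* $(K,q)$-admissible *for $A$ if $\mathbf Ew=q$ and $w\le\Phi_Aw$.*

**Lemma 2**
*Let $\emptyset=A_0\subseteq\dots\subseteq A_T$, where $T\ge1$ and consecutive sets differ in at most $k$ vertices. There is a function $w:\Omega\to[0,1]$ with one of the following properties.*

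*(a) For some $t$, it is $(K,q)$-admissible for $A_t$, and $\mathbf E\Phi_{A_t}w\le q+12k2^{-n}$.*

*(b) It satisfies $w=\Phi_{A_T}w$ and $\mathbf Ew<q$.*

*If all the sets are monotone, so is $w$. If $A_T$ contains all vertices, (b) is impossible.*

Proof:
Define $\Phi_t$ for real $t\in[0,T]$ by linear interpolation of the maps $\Phi_{A_0},\dots,\Phi_{A_T}$. Send $(t,w)$ to $(t',\Phi_tw)$, where $t'$ is the point of $[0,T]$ nearest to $t+q-\mathbf Ew$. By Brouwer's theorem this map has a fixed point $(t,w)$.

If $\mathbf Ew>q$, then $t=0$ and hence $w=0$, a contradiction. If $\mathbf Ew<q$, then $t=T$, which is (b).

Let $\mathbf Ew=q$ and $i\le t\le i+1$. Then $\Phi_{A_i}w\le w\le\Phi_{A_{i+1}}w$. A vertex lies on a fraction at most $2^{1-n}$ of the paths. So the averages of the two outer functions differ by at most $(1+2K/q)k2^{-n}\le12k2^{-n}$. This is (a).

Finally, $\Phi_Aw$ is monotone whenever $A$ is, and it equals $1$ if $A$ contains all vertices. ■

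Let $w$ be admissible for $A$. Choose $x$ with density $w/q$ and, independently, $y$ uniformly. We write $\Pr$ for this distribution. The *flow* on an arc is the probability that $P_{xy}$ uses it.

Step $j$ consists of *blocks* $K_{2,2}$, indexed by the prefix $L$ before position $j$ and the suffix $R$ after it. A block has *type* $(a,c)$ if $a$ of its two tails and $c$ of its two heads lie in $A$. The path $P_{xy}$ uses the block with $L=y_{<j}$ and $R=x_{>j}$.

The path has *failed by time $j$* if one of its vertices with index $0,\dots,j$ is outside $A$. It has failed by time $j-\frac12$ if it has failed by time $j-1$ or its block in step $j$ has no head in $A$. For $t=0,\frac12,\dots,n$, let $d_t(y)$ be the probability of failure by time $t$, given $y$. Put

$$w_t=(1-Kd_t)^+,\qquad\alpha_t=\mathbf Ew_t,\qquad\rho_t=q/\alpha_t .$$

Since $w\le f$, we have $d_0=0$. Hence

$$1=w_0\ge\dots\ge w_n=\Phi_Aw\ge w,\qquad q=\rho_0\le\dots\le\rho_n\le1 .$$

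For a fixed step $j$, let $m_b(R)$ be the average of $w(L,b,R)$ over $L$. An arc of block $(L,R)$ whose tail has bit $b$ carries flow $2^{-n-1}m_b(R)/q$.

We give every arc leaving $A$ in step $j$ a *price*. It is $\rho_j$ in a block of type $(2,1)$, and $\rho_{j-1/2}$ otherwise.

**Lemma 3**
*For all $b$ and $R$,*

$$m_b(R)\le\alpha_{j-1/2},\qquad \tfrac12\big(m_0(R)+m_1(R)\big)\le\alpha_j .\tag{3}$$

*The contribution of step $j$ to $r(A)$ is at least the sum of price times flow over its leaving arcs.*

Proof:
We have $w\le w_{j-1/2}$, and $w_{j-1/2}$ depends only on the first $j-1$ bits. Likewise $w\le w_j$, and $w_j$ depends only on the first $j$ bits. Averaging over these bits gives (3).

For the last claim, apply the second inequality to the two leaving arcs of each block of type $(2,1)$, and the first inequality to all other leaving arcs. ■

### 3.2 Two Instantiations

The choice $K=1$ is sufficient when no step has many blocks of type $(1,1)$. Put $\psi(u)=-\ln(1-u)/u$ and $\psi(0)=1$. This function is increasing on $[0,1)$.

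**Theorem 1**
*Let $w$ be $(1,q)$-admissible for $A$. Suppose that in every step at most a fraction $p<4q$ of the blocks has type $(1,1)$. Then*

$$r(A)\ge\frac{q\,\ln(1/\mathbf E\Phi_Aw)}{\psi(p/(4q))} .$$

Proof:
Here $\alpha_t$ is the probability of not having failed by time $t$. Split the contribution of step $j$ to $r(A)$ into three parts: $a$ from blocks with no head in $A$, $b$ from type $(1,1)$, and $c$ from type $(2,1)$. Then $b\le p/4$. By (3),

$$\alpha_{j-1}-\alpha_{j-1/2}\le\frac aq\,\alpha_{j-1/2},\qquad
\alpha_{j-1/2}-\alpha_j\le\frac bq\,\alpha_{j-1/2}+\frac cq\,\alpha_j .$$

It follows that

$$\ln\frac{\alpha_{j-1}}{\alpha_j}\le\frac{a+c}q-\ln\Big(1-\frac bq\Big)\le\psi\Big(\frac p{4q}\Big)\frac{a+b+c}q .$$

Summing over $j$ proves the Theorem. ■

The factor $\psi$ prevents a sharp result for the butterfly. With $K=2$ it can be removed, at the cost of a term $\mu(A)/2$. Exactly this term will be available in section five.

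**Theorem 2**
*Let $q=e^{-1/2}$. Let $A$ and $w$ be monotone, and let $w$ be $(2,q)$-admissible for $A$. Then*

$$r(A)+\tfrac12\mu(A)+\tfrac12\mathbf E\Phi_Aw\ge\tfrac32q .$$

The proof is in the appendix.

## 4 Construction of the Layouts

### 4.1 Routing

A *placement* assigns a cell $(X,Y)\in\mathbb Z^2$ to each vertex. A cell may receive many vertices. An edge is *inner* if its ends share a cell. Otherwise it is *horizontal* if they have the same $Y$, *vertical* if they have the same $X$, and *skew* in the remaining case.

For a row $Y$, let $s_Y$ be the largest number of vertices in one of its cells. Let $t_Y$ be the largest number of its horizontal edges whose closed $X$-intervals have a common point.

**Lemma 4**
*A placement of a graph of degree at most four with $S$ skew edges yields a layout of height at most $\sum_Y(t_Y+6s_Y)+7S$. The width of the same layout satisfies the corresponding bound for the columns.*

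Proof:
Subdivide each skew edge into a horizontal and a vertical edge. This increases the sum by at most seven per edge, so we may assume $S=0$. We treat inner edges as horizontal edges. A cell of row $Y$ has at most $2s_Y$ of them.

For row $Y$ reserve $4s_Y$ grid rows for vertices, and above them $t_Y+2s_Y$ grid rows as tracks. Do the same for columns, with the tracks on the right. Colour the intervals greedily, so that edges assigned to one track have disjoint intervals.

The $i$-th vertex of a cell gets the $i$-th group of four vertex rows and the $i$-th group of four vertex columns. Give the resulting box the coordinates $\{-1,0,1,2\}^2$ and put the vertex at $(0,0)$. Extend its four ports as follows:

- west via $(-1,0)$ to $(-1,2)$,
- north to $(0,1)$,
- east to $(1,0)$,
- south via $(0,-1)$ to $(2,-1)$.

These terminals lie on an antidiagonal. So the rays from them upward and to the right avoid the port extensions and all other boxes of the cell.

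A horizontal edge runs upward from both of its terminals and is closed along its track. A vertical edge runs to the right instead. Within a cell every terminal has its own row and its own column. Hence different wires meet only in straight crossings. ■

### 4.2 Markers

Put

$$\ell=\lceil3\log_2n\rceil,\qquad\eta=n2^{-\ell},\qquad J=\lceil2\eta^{-1}\ln n\rceil .$$

Then $\eta\le n^{-2}$ and $J2^{-\ell}=O(\ln n/n)$.

We use Gilbert's code [6]. It consists of the words $0^g1u1$ of length $\ell$, where $g=\lceil\log_2\ell\rceil+1$ and $u$ does not contain $0^g$. Two distinct occurrences of such words in a string cannot overlap. A union bound shows that there are at least $2^\ell/(32\ell)$ words.

For large $n$ we can therefore select $J$ *red* and $J$ *blue markers* from the code. We number each colour from $0$ to $J-1$. Put $\gamma_k=\eta e^{-\eta k}$ for $k<J$ and $\gamma_J=e^{-\eta J}$. Then

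$$\sum_k\gamma_k\le1+o(1),\qquad\max_k\gamma_k\le n^{-2}.$$

**Lemma 5**
*Let $I$ be a union of at most two intervals of positions in a uniformly random string, with $n-5\le|I|\le n$. Let $\xi$ and $\zeta$ be the smallest numbers of a red and of a blue marker occurring inside $I$, or $J$ if there is none. Up to a factor $1+o(1)$, uniformly in $0\le k,l\le J$, we have the following upper bounds.*

*(a) The event $\xi=k,\ \zeta=l$ has probability at most $\gamma_k\gamma_l$.*

*(b) The event $\xi\ge k,\ \zeta=l$ has probability at most $e^{-\eta k}\gamma_l$.*

*(c) The event in (b), together with a red marker of number at most $k$ at a prescribed position, has probability at most $(k+1)2^{-\ell}e^{-\eta k}\gamma_l$.*

Proof:
Let $a_t$ be the probability that a string of length $t$ avoids $i\le2J$ given markers. Since markers do not overlap, for $t\ge\ell$ we have

$$a_t=a_{t-1}-i2^{-\ell}a_{t-\ell}\le(1-i2^{-\ell})a_{t-1}.$$

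Thus $a_t\le\exp(-i2^{-\ell}(t-\ell))$ for all $t\ge0$.

Each event requires at most two marker occurrences. Fix their positions, which must be disjoint, and remove these positions from $I$. The rest consists of $O(1)$ intervals of total length $n-O(\ell)$, and it must avoid $k+l$ markers. This has probability at most

$$\exp\big(-\eta(k+l)+O(J\ell2^{-\ell})\big)=(1+o(1))e^{-\eta(k+l)} .$$

In the union bound, a given marker at a free position contributes a factor at most $\eta$. The prescribed position in (c) contributes at most $(k+1)2^{-\ell}$. ■

### 4.3 Placement

Define

$$\sigma(SE_n)=\frac2e\cdot\frac{2^n}n,\quad\sigma(DB_n)=\frac4e\cdot\frac{2^n}n,\quad
\sigma(CCC_n)=\frac{2^n}{\sqrt e},\quad\sigma(WB_n)=\frac{2^{n+1}}{\sqrt e}.$$

**Theorem 3**
*Each of the four networks $G$ has a layout whose height and width are at most $(1+o(1))\sigma(G)$.*

Proof:
We estimate the height and omit factors $1+o(1)$. The estimate of the width is symmetric.

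*De Bruijn network.* Place $x$ in the cell $(\xi,\zeta)$ determined by the whole string. By Lemma 5(a), $\sum s_Y=O(N/n^2)$.

An edge is a string of length $n+1$. Its two ends see the same markers, except in two *slots*: the first $\ell$ and the last $\ell$ positions. Only $O(N\ln^2n/n^2)$ edges have markers in both slots. They include all skew edges, and their contribution to the height is negligible.

Consider any other horizontal edge in row $l$ whose interval contains $k$. One slot holds a red marker of number at most $k$, and the common part of the two ends has $\xi\ge k$ and $\zeta=l$. Put $t=\eta k$. By Lemma 5(c), the number of such edges is at most

$$2^{n+1}\cdot\frac2n(t+\eta)e^{-t}\gamma_l .$$

Since $te^{-t}\le1/e$, summing over $l$ and applying Lemma 4 gives the claim.

*Shuffle-exchange network.* Place $x$ in the cell of the vertex $x_1\dots x_{n-1}$ of $DB_{n-1}$. The exchange edges are inner, and the shuffle edges correspond to the edges of $DB_{n-1}$. So the previous estimate applies.

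*Cube-connected cycles.* For the vertex $(j,x)$, compute $\xi$ and $\zeta$ from the positions $\{3,\dots,n-1\}\setminus\{j\}$. Put

$$X=(-1)^{x_1}(\xi+1),\qquad Y=(-1)^{x_2}(\zeta+1).$$

The cube edges of level 1 are horizontal, those of level 2 are vertical, and all others are inner. The ends of a cycle edge between levels $j-1$ and $j$ see the same markers, except in the slot ending at $j-1$ and the slot beginning at $j$. As before, $\sum s_Y$ and the number of edges with markers in both slots are $o(N/n)$.

Fix a row $\pm(l+1)$ and a column $\pm(k+1)$, and put $t=\eta k$. By Lemma 5(b), at most $2^{n-2}e^{-t}\gamma_l$ horizontal cube edges of this row cover the column. By Lemma 5(c), at most $2^{n-1}(t+\eta)e^{-t}\gamma_l$ of the remaining horizontal cycle edges do so. There are two rows for each $l$. Hence the height is at most

$$2^n\max_{t\ge0}\big(\tfrac12+t\big)e^{-t}+o(2^n)=2^ne^{-1/2}+o(2^n).$$

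*Wrapped butterfly.* Use the same placement. In steps 1 and 2 the cycle edges are inner, and in all other steps the cube edges are inner. So between any two distinct cells, $WB_n$ has exactly twice as many edges as $CCC_n$. ■

## 5 Theoretical Analyses

### 5.1 De Bruijn and Shuffle-Exchange Network

**Theorem 4**
*For $G=DB_n$ and $G=SE_n$ we have $cw(G)\ge(1-o(1))\sigma(G)$.*

Proof:
Map the vertex $(j,x)$ of $WB_{n+1}$ to the string $x_{j+2}\dots x_{j+n+1}$, with indices modulo $n+1$. Each vertex and each edge of $DB_n$ has $2(n+1)$ preimages. The two tails of a block have the same image, so the preimage of a vertex set has no block of type $(1,1)$.

Take the preimages of the initial segments of an ordering of $DB_n$. Apply Lemma 2 and Theorem 1 with $K=1$, $q=1/e$ and $p=0$. One of the preimages has $r\ge1/e-o(1)$. The corresponding segment has $CutSize=2^{n+2}r/(n+1)$. The claim for $SE_n$ follows from (1). ■

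### 5.2 Wrapped Butterfly and Cube-Connected Cycles

We first show how to remove one dimension. Let $A$ be a monotone set of $WB_n$. For $x\in\{0,1\}^{n-1}$ and $b\in\{0,1\}$, let $a_b$ and $c_b$ indicate whether $(n-1,xb)$ and $(0,xb)$ lie in $A$. Put

$$g_b=\operatorname{majority}(a_b,c_0,c_1).$$

Define a set $A^b$ of $WB_{n-1}$ as follows. It contains $(0,x)$ if $g_b=1$. For $1\le j\le n-2$, it contains $(j,x)$ if $(j,xb)\in A$.

The sets $A^b$ are monotone and grow with $A$. One new vertex of $A$ adds at most one vertex to each of them. Write $\mu_b=\mu(A^b)$.

**Lemma 6**
*The fraction of blocks of type $(1,1)$ in step $n$ is $\mu_0-\mu_1$. If $\mu_1\le\frac12$, then*

$$r(A)\ge\tfrac12\big(r(A^0)+\tfrac12\mu_0\big).$$

Proof:
We have $a_0\ge a_1$ and $c_0\ge c_1$. Therefore $g_0-g_1$ is $1$ for type $(1,1)$ and $0$ for every other type. Moreover $g_b\in\{a_b,c_b\}$. Checking the types shows that the number of cut arcs in the block is

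$$2\sum_b\big(|a_b-g_b|+|g_b-c_b|\big)+2(g_0-g_1).$$

Steps $1,\dots,n-1$ give two copies of $WB_{n-1}$ after levels $0$ and $n-1$ are identified. Replacing one value $a_b$ or $c_b$ by $g_b$ affects two arcs of these steps. Hence

$$CutSize(A)\ge CutSize(A^0)+CutSize(A^1)+2^n(\mu_0-\mu_1).$$

Equivalently, $r(A)\ge\frac12r(A^0)+\frac12r(A^1)+\frac14(\mu_0-\mu_1)$. If $\mu_1\le\frac12$, then (2) gives $r(A^1)\ge\mu_1/2$, and the Lemma follows. ■

**Theorem 5**
*For $G=WB_n$ and $G=CCC_n$ we have $cw(G)\ge(1-o(1))\sigma(G)$.*

Proof:
By (1), it suffices to show that every ordering of $WB_n$ has an initial segment with $r\ge\frac12e^{-1/2}-o(1)$. Note that $\frac12e^{-1/2}<0.3033$.

We may assume that all initial segments are monotone. To see this, fix a position $i$. In each pair of vertices of one level which differ only in bit $i$, give the earlier of their two places to the vertex with bit $0$. For every initial segment, this preserves the block types of step $i$. The arcs of the other steps come in parallel pairs, and sorting both ends of a pair does not increase its number of cut arcs. Each exchange increases the sum, over all vertices, of the place times the number of ones. So repeating the operation ends with a monotone ordering.

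Suppose first that, for every initial segment and every step, less than a fraction $0.52$ of the blocks has type $(1,1)$. Lemma 2 and Theorem 1, with $K=1$ and $q=0.43$, give a segment with

$$r\ge0.13\,\frac{\ln(100/43)}{\ln(43/30)}-o(1)>0.3047-o(1),$$

which is enough.

Otherwise some initial segment $A_T$ reaches the fraction $0.52$ in some step. By the rotational symmetry of $WB_n$ we may take this to be step $n$. So $\mu_0-\mu_1\ge0.52$ for $A_T$.

Reversing the ordering and complementing all bits preserves monotonicity and cut sizes. For the complementary segment, it replaces $(\mu_0,\mu_1)$ by $(1-\mu_1,1-\mu_0)$. We may therefore assume $\mu_0+\mu_1\ge1$. Then $\mu(A_T^0)\ge0.76$, and $\mu(A_t^1)\le0.48$ for all $t\le T$.

Put $q=e^{-1/2}$. By Lemma 6, it remains to find $t\le T$ with

$$r(A_t^0)+\tfrac12\mu(A_t^0)\ge q-o(1).\tag{4}$$

Apply Lemma 2 with $K=2$ to the sets $A_0^0\subseteq\dots\subseteq A_T^0$. In case (a), Theorem 2 gives (4).

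In case (b), let $f$, $D$ and $\mu$ refer to $A_T^0$. Since $w$ is a fixed point and $w\le f$,

$$\mu-q<\mathbf E(f-w)\le\frac2q\,\mathbf E[f(x)f(y)D(x,y)].$$

By (2), the left side of (4) for $t=T$ is at least $\frac32\mu-\mu^2+\frac q2(\mu-q)$. This function of $\mu$ is concave. It exceeds $0.608>q$ at both $\mu=0.76$ and $\mu=1$. So (4) holds in this case as well. ■

### 5.3 The Layout Area

Lemma 1 and Theorems 3, 4 and 5 give the main result.

**Theorem 6**
*Let $G$ be one of $CCC_n$, $WB_n$, $SE_n$ and $DB_n$. Every layout of $G$ has height and width at least $(1-o(1))\sigma(G)$, and one layout attains both bounds asymptotically. Consequently $cw(G)=(1+o(1))\sigma(G)$, and the minimal area is*

$$(1+o(1))\,\sigma(G)^2=(c+o(1))\frac{N^2}{\log_2^2N},$$

*with $c=1/e$, $4/e$, $4/e^2$ and $16/e^2$, respectively.*

## 6 Conclusion and further Work

Source strengths which depend on the cut give sharp lower bounds on the layout area of all four networks. In particular, for the same large number of vertices, the cube-connected cycles need only about $e/4\approx68\%$ of the area of the shuffle-exchange network.

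Our results concern leading terms and axis-parallel rectangles. They leave open the exact constants for tilted rectangles and for the total wire length. It would also be interesting to use flows of this kind in a branch & bound procedure such as the one in [13]. This needs a replacement for Lemma 3, whose proof relies on the way butterfly paths forget their sources.

## Appendix

### Proof of Theorem 2

Proof:
We use the notation of subsection 3.1 with $K=2$ and $q=e^{-1/2}$. Put $\Gamma=\frac12(f+w_n)$. We have to show that $r(A)+\mathbf E\Gamma\ge\frac32q$.

If $f(y)=0$, then $d_n(y)=1$. If $f(y)=1$, we use $w_n\ge1-2d_n$. In both cases $\Gamma\ge1-d_n$.

Let $\Pi$ be the price of the first leaving arc of $P_{xy}$, and let $\Pi=1$ if the path never fails. By Lemma 3,

$$r(A)+\mathbf E\Gamma\ge\int_0^1\Pr(\Pi>\tau)\,d\tau .\tag{5}$$

We compare the right side with

$$\int_0^1\min(1,q/\tau)\,d\tau=q+q\ln(1/q)=\tfrac32q .$$

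**Comparison on each interval.** For $\tau<q$ both integrands equal $1$. Put $\rho_{n+1/2}=1$. For $0\le j\le n$ and $\rho_j\le\tau<\rho_{j+1/2}$,

$$\Pr(\Pi>\tau\mid y)\ge1-d_j=w_j+\min(d_j,1-d_j).\tag{6}$$

So $\Pr(\Pi>\tau)\ge\alpha_j\ge q/\tau$ on these intervals.

Now let $\rho_{j-1/2}\le\tau<\rho_j$, and condition on $y_{<j}=L$. Put $d=d_{j-1/2}(L)$. Let $s$ be the conditional probability that the path has not failed by time $j-\frac12$ and that its block in step $j$ has type $(1,1)$. Since $A$ is monotone, such a path leaves $A$ in this step exactly if $y_j=1$. Hence

$$\Pr(\Pi>\tau\mid L)\ge1-d-\tfrac s2,$$

$$\mathbf E\big[\tfrac12(w_{j-1/2}+w_j)\mid L\big]\le\tfrac34(1-2d)^++\tfrac14(1-2d-2s)^+ .$$

Put $\varepsilon=s-d-\frac12$ and note that $s\le1-d$. The first of these two quantities minus the second is at least

$$\begin{cases}d&\text{if }d+s\le\frac12,\\ -\varepsilon/2&\text{if }d<\frac12<d+s,\\ (1-d)/2&\text{if }d\ge\frac12 .\end{cases}\tag{7}$$

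Define

$$\lambda_j=\ln(\alpha_{j-1/2}/\alpha_j),\qquad Loss_j=\tfrac12(\rho_j-\rho_{j-1/2})\,\mathbf E_L\varepsilon^+ .$$

The interval contributes at least

$$\tfrac12(\rho_j-\rho_{j-1/2})(\alpha_{j-1/2}+\alpha_j)-Loss_j=q\sinh\lambda_j-Loss_j$$

to (5). The integral of $q/\tau$ over it is $q\lambda_j$. So we are done if all losses vanish.

**At most one step has a loss.** Let $Z=Z(L)$ be the set of suffixes $R$ for which block $(L,R)$ has type $(1,1)$. Put

$$v=\frac{\mathbf E[m_0\mathbf 1_Z]}{2q},\qquad u=\frac{\mathbf E[m_1\mathbf 1_Z]}{2q}.$$

In these blocks the tail with bit $1$ is outside $A$. Thus $s\le v$ and $u\le d$. Since $w$ is monotone, $m_0\ge m_1$, and so

$$s-d\le v-u\le\pi_j:=\frac{\mathbf E[w\mid x_j=0]}q-1 .\tag{8}$$

For $j\ne k$, the bound $w\le1$ gives $\mathbf E[w(\mathbf 1_{x_j=0}+\mathbf 1_{x_k=0})]\le q+\frac14$. Therefore

$$\pi_j+\pi_k\le\frac1{2q}<\frac56 .$$

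A loss in step $j$ requires $\pi_j>\frac12$. It then follows that $\pi_k<\frac13$ for every other $k$.

From now on, $j$ is the unique step with a loss. Let $\mathcal L$ be the set of its prefixes with $\varepsilon>0$. On $\mathcal L$ we have $u\le d<\frac14$ and $s>\frac12$.

**The size of the loss.** Write $\alpha',\rho'$ for the values at time $j-\frac12$, and $\alpha,\rho$ for those at time $j$. Put

$$h=1-\frac\alpha{\alpha'},\qquad z=\frac h{1-2h},\qquad\beta=\frac{\alpha'}q-\frac32,\qquad\beta_0=\sqrt e-\frac32=0.1487\ldots$$

Then $h\le1-q<0.4$. By (3) and (8), we have $0<\varepsilon\le\beta\le\beta_0$ on $\mathcal L$. In particular $\rho'<\frac23$.

For a set of suffixes, let $|\cdot|$ denote its uniform measure. By (3),

$$1\le u+v+\frac\alpha q(1-|Z|),\qquad v\le\frac{\alpha'}{2q}|Z| .$$

Eliminating $|Z|$ gives $(1-2h)v\le u+\alpha/q-1$. Since $\alpha/q=(1-h)(\frac32+\beta)$, this means

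$$\chi(L):=v-\frac u{1-2h}-\frac12\le\beta-z\big(\tfrac12-\beta\big).\tag{9}$$

Also,

$$\varepsilon\le v-u-\tfrac12=\chi(L)+2zu .\tag{10}$$

Let $c=\max_{L\in\mathcal L}\chi(L)^+$. We claim that on $\mathcal L$

$$\varepsilon\le c(1-2d)+\frac{4\beta d}{1-2\beta}.$$

For $2d\ge\frac12-\beta$ this follows from $\varepsilon\le\beta$. For $0\le2d\le\frac12-\beta$, use $\varepsilon\le\chi(L)+2zd$ and compare the two linear functions of $d$ at the endpoints, using (9).

On $\mathcal L$ we have $w_{j-1/2}=1-2d$ and $w_j(L,1)=0$. Consequently

$$\tfrac12\mathbf E[(1-2d)\mathbf 1_{\mathcal L}]\le\alpha'h,\qquad\mathbf E[2d\,\mathbf 1_{\mathcal L}]\le1-\alpha' .$$

Moreover $\rho-\rho'=\frac q{\alpha'}\cdot\frac h{1-h}$ and $\frac{1-\alpha'}{\alpha'}=\frac{\beta_0-\beta}{3/2+\beta}$. Altogether

$$Loss_j\le q\,\frac h{1-h}\,(ch+Q),\qquad Q=\frac{\beta(\beta_0-\beta)}{(1-2\beta)(\frac32+\beta)} .\tag{11}$$

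We recover this loss in three cases.

**Case 1: $c=0$ and $h\ge\frac16$.** The polynomial $214\beta^2-(216\beta_0+2)\beta+\frac32$ has negative discriminant. This gives $Q\le\frac1{216}\le\frac{h^2}6$. On the other hand, $\lambda_j=-\ln(1-h)$, so

$$\sinh\lambda_j-\lambda_j=\sum_{i\ge3}\Big(\frac12-\frac1i\Big)h^i\ge\frac{h^3}{6(1-h)} .$$

Thus $q\sinh\lambda_j-Loss_j\ge q\lambda_j$, as required.

**Case 2: $c=0$ and $h<\frac16$.** Here we use the flow which re-enters $A$ in step $j$. Put $U(y)=u(L)$ if $L=y_{<j}\in\mathcal L$ and $y_j=0$. Otherwise put $U(y)=0$.

Given $y$, with probability at least $U(y)$ the path has already failed and its $j$-th vertex is nevertheless in $A$. In particular $U\le d_j$. Also $U<\frac14$. By (10),

$$Loss_j\le2z(\rho-\rho')\,\mathbf EU .$$

Our estimates contain three separate reserves which have not been used.

1. If $f(y)=0$, a path which has re-entered must leave again, at a price at least $\rho$. Inequality (5) counted only first leaving arcs. This gives a reserve $\rho U$.

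2. If $f(y)=1$ and $d_n(y)>\frac34$, then $\Gamma-(1-d_n)>\frac14>U$.

3. Let $\tau\ge\rho$. The extra terms in (6) and (7) are nonnegative, because in each later step $\varepsilon<\frac13-\frac12$, and so $-\varepsilon/2>\frac1{12}$. They are at least $U/3$ whenever the current failure probability is at most $\frac34$. This includes all $y$ with $d_n(y)\le\frac34$. Integrating over $\tau$ gives a reserve $\frac13(1-\rho)U$ for these $y$.

Every $y$ belongs to one of these three classes. So the total reserve is at least $\frac13(1-\rho)\mathbf EU$.

Finally, $z\le\frac14$ and $\rho\le\frac65\rho'$. Hence $\rho+6z(\rho-\rho')\le\frac32\rho'<1$, and the reserve covers the loss.

**Case 3: $c>0$.** By (9), $z<\beta_0/(\frac12-\beta_0)<\frac12$, so $h<\frac14$. In this case we replace the flow after step $j$ by the uniform flow.

Put $M=\frac12(m_0+m_1)$. The suffix $x_{>j}$ has density $M/q\le1/\rho$ under $\Pr$. We first show that

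$$\min(1,M/q)\ge\frac M\alpha+\frac{1-\rho}{2q}\Big(m_0-\frac{m_1}{1-2h}\Big)^+ .\tag{12}$$

If the last term vanishes, this follows from $M\le\alpha$ and $q\le\alpha$. Otherwise the right side is at most $M/q$, since $m_0\le2M$. It is also linear on the triangle with corners $(0,0)$, $(\alpha',0)$ and $(\alpha',(1-2h)\alpha')$, which contains $(m_0,m_1)$. Its values at the corners are $0$, $\alpha'/(2q)$ and $1$, so it is at most $1$. This proves (12).

Some $L$ has $\chi(L)>0$. Averaging (12) therefore gives

$$\mathbf E\min(1,M/q)\ge\rho+\tfrac12(1-\rho)=\tfrac12(1+\rho).\tag{13}$$

Let $S(y)$ be the set of suffixes $x_{>j}$ for which the $j$-th vertex of $P_{xy}$ is in $A$ and a later vertex is not. We claim that

$$|S(y)|+\Gamma\ge\rho(1-d_j)+\tfrac12(1-\rho)(w_j+w_n).\tag{14}$$

Under $\Pr$, the set $S(y)$ has probability at least $d_n-d_j$. Hence $|S(y)|\ge\rho(d_n-d_j)$.

- If $f(y)=1$, then (14) follows from $\Gamma\ge1-d_n$ and $\Gamma\ge\frac12(w_j+w_n)$.
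- If $f(y)=0$ and $d_j\ge\frac12$, it follows from $d_n=1$ and $w_j=w_n=0$.
- If $f(y)=0$ and $d_j<\frac12$, the complement of $S(y)$ has probability at most $d_j$. So (13) gives $|S(y)|\ge\frac12(1+\rho)-d_j$, which is (14).

By the uniform flow, the steps after $j$ contribute at least $\mathbf E|S(y)|$ to $r(A)$. By Lemma 3, the steps up to $j$ contribute at least

$$\int_0^\rho\Pr(\Pi>\tau)\,d\tau-\rho(1-\mathbf Ed_j).$$

Put $\lambda=\ln(\alpha/q)$. Then $\frac12(1-\rho)(\alpha+q)=q\sinh\lambda$, while $\int_\rho^1(q/\tau)\,d\tau=q\lambda$. Adding the two contributions, and using (14) and $\mathbf Ew_n\ge q$, we obtain

$$r(A)+\mathbf E\Gamma\ge\tfrac32q+q(\sinh\lambda_j-\lambda_j)+q(\sinh\lambda-\lambda)-Loss_j .\tag{15}$$

We have $\lambda_j+\lambda=\ln(\frac32+\beta)$. The function $\ln^3(\frac32+\beta)/\beta$ decreases on $(0,\beta_0]$, because $3\beta_0<\frac32\ln\frac32$. So the two gains in (15) add up to at least

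$$\frac q6(\lambda_j^3+\lambda^3)\ge\frac q{24}\ln^3\big(\tfrac32+\beta\big)\ge\frac{q\beta}{192\beta_0}>0.035\,q\beta .$$

For the loss, note that

$$\frac{h^2}{1-h}=\frac{z^2}{(1+z)(1+2z)}\le\frac z5,\qquad \frac h{1-h}\le\frac13,\qquad zc\le\frac{\beta^2}{2(1-2\beta)},$$

where the last inequality follows from (9). Substituting into (11) gives

$$Loss_j\le\frac{q\beta}{1-2\beta}\Big(\frac\beta{10}+\frac29(\beta_0-\beta)\Big)\le\frac29\beta_0\,q\beta<0.034\,q\beta .$$

So the right side of (15) is at least $\frac32q$. This completes the last case. ■
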